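# A Short Convergence Proof for Streaming Federated Learning under Temporal Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

In streaming federated learning, clients train on buffers that are repeatedly refreshed with data from changing distributions. The SFedPO framework derives its sampling and aggregation rules from a nonconvex convergence bound for this setting, whose proof solves four separate recursions. We give a short, self-contained proof with one recursion, which telescopes. A buffer refresh has the form of a randomized Frank–Wolfe step on the simplex, so a single convex quadratic controls the gradient bias throughout training. The resulting bound has smaller constants and a step-size condition independent of the number of latent states. We also show that one factor in the original bound needs correcting when rarely selected clients stop refreshing their buffers while idle. The same proof covers the corrected statement.

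## 1 Introduction

Federated learning (FL) alternates between local training on clients and aggregation at a server (McMahan et al., 2017). When data arrive as a stream and storage is limited, each client trains on a buffer whose composition keeps changing. Its gradients then carry a random bias that depends on the history of the stream.

The SFedPO paper (Anonymous, 2026) models this situation with finitely many latent states. Its Theorem 1 bounds the optimization error in terms of the sampling ratios and aggregation weights. The proof separately tracks client drift, the bias within a round, the fluctuation of the buffer, and the number of rounds in which each client has participated. Are all four needed?

We show that one function of the buffer suffices. The squared bias has two elementary upper bounds, one linear and one quadratic in the buffer's mixture weights. Any convex combination of them is again an upper bound, and its evolution follows from a single Taylor expansion. This leads to three results.

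- **A shorter proof.** The complete argument is in Appendix A. It uses smoothness, elementary inequalities, and orthogonality of martingale differences.
- **A stronger bound.** The leading constant drops from 18 to 2, and the coefficient of the heterogeneity term from 30 to 2. The restriction $LT\eta\le 1/(2M)$ disappears.
- **A necessary correction.** If buffers are refreshed in every round, we recover the SFedPO bound exactly as printed. If idle buffers are paused, we recover it whenever each aggregation weight $p_n$ is at most 15 times the availability $q_n$. Without such a restriction the printed bound is false for paused buffers. It holds in general once $q_n$ is replaced by $p_n$ in its last term.

We write (S$k$) for equation ($k$) of the anonymous SFedPO manuscript, which is the version we compare with.

## 2 Related Works

The relevant literature falls into three groups.

**Streaming Federated Learning.** Marfoq et al. (2023) formalize FL over data streams, Huynh et al. (2025) treat Markovian streams, and Zhao & Liang (2026) study sample admission and retention under memory constraints. These works use different models of the data and of the buffer. The only earlier proof we know for the bound considered here is the one in the SFedPO paper. From that paper we take the model, the representation of buffers by mixture weights, the limiting mixture $\mu_n$, and the two pointwise estimates of the bias.

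**Local and Biased SGD.** Our descent estimate uses known techniques. Absorbing drift and curvature into the negative sum of squared local gradients follows the approach of Zhou & Cong (2018); see also Fradin et al. (2025). Virtual trajectories for unselected clients are standard (Li et al., 2020; Wang et al., 2026). The squared bias enters additively, as in Ajalloeian & Stich (2020).

**Frank–Wolfe Analysis of Mixtures.** The one-step inequality we use for the buffer is the classical conditional-gradient estimate (Frank & Wolfe, 1956; Jaggi, 2013). Agrawal & Devanur (2014) and Berthet & Perchet (2017) apply it to running averages and action proportions in bandit problems. Our contribution is to apply it to a convex upper bound on the gradient bias, which makes the separate buffer and participation recursions unnecessary.

## 3 Problem Formulation

### 3.1 Modeling the Buffers

Let $\Delta$ be the probability simplex in $\mathbb R^M$, with vertices $e_1,\dots,e_M$. Its squared Euclidean diameter is at most 2. State $m$ has a data distribution $\mathcal D_m$ and an expected loss $F_m:\mathbb R^d\to\mathbb R$. For $v\in\Delta$, put $F_v=\sum_m v_mF_m$. The objective is $F=F_w\ge0$, where $w\in\Delta$ is fixed.

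There are $N$ clients, $R$ rounds, and $T$ steps per round. A buffer is a mixture of the $\mathcal D_m$, which we identify with its weight vector in $\Delta$. The initial mixtures are arbitrary. At step $t$ of round $r$, client $n$ draws a state $m$ from $\pi_n\in\Delta$, independently of the past, and sets

$$v_{n,t}^{(r)}=(1-\alpha_{n,m})\,v_{n,t-1}^{(r)}+\alpha_{n,m}e_m. \tag{1}$$

The sampling ratios $\alpha_{n,m}\in[0,1]$ are fixed.

### 3.2 Local Training and Aggregation

The initial model $\bar x^{(1)}$ is deterministic. In round $r$, client $n$ starts from $x_{n,0}^{(r)}=\bar x^{(r)}$. After each refresh it computes a stochastic gradient $g_{n,t}^{(r)}$ from its buffer. With step size $\eta>0$, the local and global updates are

$$x_{n,t}^{(r)}=x_{n,t-1}^{(r)}-\eta g_{n,t}^{(r)},\qquad \bar x^{(r+1)}=\bar x^{(r)}+\sum_{n\in S_r}p_n\big(x_{n,T}^{(r)}-\bar x^{(r)}\big). \tag{2}$$

The weights $p_n\ge0$ are fixed and sum to one. Client $n$ belongs to the participating set $S_r$ with probability $q_n>0$. For the analysis we define the local trajectories of all clients, selected or not. The set $S_r$ is independent of these trajectories and of earlier rounds.

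These conventions are the ones used in the SFedPO proof. It analyzes update (2) in (S29), uses fresh states in (S50), takes the initial buffers in $\Delta$ in (S67), and uses $F\ge0$ in (S76). The model average (S5) agrees with (2) when the participants' weights sum to one.

The SFedPO paper treats idle clients in two ways, and we cover both.

- **Running buffers** (its Section 3.1). Data keep arriving, so $v_{n,0}^{(r+1)}=v_{n,T}^{(r)}$ for every client. Put $\theta_n=1$.
- **Paused buffers** (its Algorithm 1 and Appendix E). Here $v_{n,0}^{(r+1)}=v_{n,T}^{(r)}$ if $n\in S_r$, and $v_{n,0}^{(r+1)}=v_{n,0}^{(r)}$ otherwise. Put $\theta_n=q_n$.

In both cases a round's refreshes are kept with probability $\theta_n$, independently of their values.

## 4 Theoretical Analysis

We work under the four assumptions of the SFedPO paper.

**Assumption 1.** *Each $\nabla F_m$ is $L$-Lipschitz, and hence so is each $\nabla F_v$.*

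**Assumption 2.** *Given the past and the current state, $g_{n,t}^{(r)}$ has mean $\nabla F_{v_{n,t}^{(r)}}(x_{n,t-1}^{(r)})$ and variance at most $\sigma^2$.*

**Assumption 3.** *For every $x$, $\sum_m\|\nabla F_m(x)\|^2\le G$.*

**Assumption 4.** *For every $x$ and $m$, $\|\nabla F_m(x)-\nabla F(x)\|^2\le d_m$.*

Let $P=\sum_np_nq_n$ and

$$\alpha_n=\sum_m\pi_{n,m}\alpha_{n,m},\qquad \beta_n=\sum_m\pi_{n,m}\alpha_{n,m}d_m,\qquad \mu_n=\frac1{\alpha_n}\sum_m\pi_{n,m}\alpha_{n,m}e_m\in\Delta,$$

$$\beta_n'=2\sum_m\pi_{n,m}\alpha_{n,m}^2-\sum_m\pi_{n,m}^2\alpha_{n,m}^2+\alpha_n^2.$$

We take $\alpha_n>0$, which the original bound also requires.

**Theorem 1.** *Suppose that Assumptions 1–4 hold and $LT\eta\le1/\sqrt5$. Choose any $\lambda_1,\dots,\lambda_N\in[0,1]$ and put*

$$b_n=(1-\lambda_n)\frac{\beta_n}{\alpha_n}+\lambda_nG\Big(\frac{\beta_n'}{\alpha_n}+\|\mu_n-w\|^2\Big).$$

*Then, for both running and paused buffers,*

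$$\frac1R\sum_{r=1}^R\mathbb E\|\nabla F(\bar x^{(r)})\|^2\le\frac{2F(\bar x^{(1)})}{PT\eta R}+5L\eta\sigma^2+\frac2P\sum_np_nq_n\Big(b_n+\frac{2G(1-\alpha_n)}{\theta_n\alpha_nTR}\Big). \tag{3}$$

The proof is given in Appendix A. The SFedPO bound corresponds to the choice $\lambda_n=\gamma_n:=\frac1T\sum_{t=1}^T(1-\alpha_n)^t$. To state it, write

$$B_n=\frac{\beta_n}{\alpha_n}(1-\gamma_n)+\frac{2G\gamma_n\beta_n'}{1-(1-\alpha_n)^2}+2G\gamma_n\|\mu_n-w\|^2.$$

**Corollary 1** (SFedPO, Theorem 1)**.** *Under the hypotheses of Theorem 1, the inequality*

$$\begin{aligned}\min_r\mathbb E\|\nabla F(\bar x^{(r)})\|^2\le\frac{18}P\Big[&\frac{F(\bar x^{(1)})}{T\eta R}+L\eta\sigma^2\sum_np_n^2q_n+\frac53L\eta\sigma^2P\\&+\frac53\sum_np_nq_nB_n+\frac1R\sum_n\frac{7G\gamma_nq_n}{1-(1-\alpha_n)^{2T}}\Big]\end{aligned} \tag{4}$$

*holds for running buffers. It also holds for paused buffers if $p_n\le15q_n$ for all $n$. For paused buffers with arbitrary $p_n$ and $q_n$, it holds with $p_n$ in place of $q_n$ in the last sum.*

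Appendix B compares the terms of (3) and (4). The condition $p_n\le15q_n$ is automatic when $q_n\ge1/15$. The qualification for paused buffers cannot be dropped.

**Proposition 1.** *There is an instance with paused buffers that satisfies Assumptions 1–4 and the original condition $LT\eta\le\min\{1/(2M),1/\sqrt5\}$, but violates (4).*

The instance is given in Appendix C. The discrepancy comes from (S72), where $p_n$ is used as the participation probability in place of $q_n$. Repairing that line produces the same replacement as in Corollary 1.

## 5 Discussions

**Comparison of the Proofs.** The original argument occupies (S29)–(S80) and uses two auxiliary lemmas. The table shows what replaces each of its four recursions.

| Original step | Replacement |
|---|---|
| Self-bounding inequality for client drift, (S41)–(S45) | The direct estimate (8), which also bounds the curvature term |
| Bias within a round, (S47)–(S52) | The one-step inequality (10) |
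| Second moment of the mixture weights, (S54)–(S67) | The same inequality (10) |
| Generating function of participation counts, (S71)–(S75) | A factor $\theta_n$ in the telescoping sum |

**Interpretation of the Bound.** The geometric weight $\gamma_n$ in (4) comes from restarting the bias estimate in each round. Theorem 1 permits any weight. Taking the better of $\lambda_n=0$ and $\lambda_n=1$ gives

$$b_n=\min\Big\{\frac{\beta_n}{\alpha_n},\ G\Big(\frac{\beta_n'}{\alpha_n}+\|\mu_n-w\|^2\Big)\Big\},$$

so the persistent heterogeneity term need not depend on $T$.

## 6 Conclusions

The SFedPO convergence bound follows from a standard descent estimate and one convex potential for the buffer. The argument improves the constants, widens the range of step sizes, and gives a valid transient term under both treatments of idle clients.

# Appendix

## A Proof of Theorem 1

In round $r$, write $x=\bar x^{(r)}$, $a=\nabla F(x)$, and $Q(u)=\langle a,u\rangle+\frac L2\|u\|^2$. Smoothness gives $F(x+u)-F(x)\le Q(u)$. Since $Q$ is convex, $Q(0)=0$, and $\sum_{n\in S_r}p_n\le1$, Jensen's inequality and the independence of $S_r$ give

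$$\mathbb E\big[F(\bar x^{(r+1)})-F(\bar x^{(r)})\big]\le\sum_np_nq_n\,\mathbb E\,Q\big(x_{n,T}^{(r)}-x\big). \tag{5}$$

We may therefore consider one client $n$ at a time. We omit the indices $n$ and $r$ on its trajectory where they are not needed.

**Bounding the gradient bias.** Define the convex potential

$$\phi_n(v)=(1-\lambda_n)\sum_mv_m\min\{d_m,2G\}+\lambda_nG\|v-w\|^2. \tag{6}$$

For $v\in\Delta$, Cauchy–Schwarz and Assumption 3 give $\|\nabla F_v(x)-a\|^2\le G\|v-w\|^2\le2G$. With Assumption 4, the left side is thus at most $\min\{d_m,2G\}$ at $v=e_m$. It is convex in $v$, so it is also at most $\sum_mv_m\min\{d_m,2G\}$. Combining the two bounds with weights $\lambda_n$ and $1-\lambda_n$ yields

$$\|\nabla F_v(x)-a\|^2\le\phi_n(v)\le2G. \tag{7}$$

**Bounding $\mathbb E\,Q(x_T-x)$ in (5).** Let $h_t=\nabla F_{v_t}(x_{t-1})$ and $H=\sum_{t=1}^T\mathbb E\|h_t\|^2$, which is finite by Assumption 3. We have

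$$x_t-x=-\eta\sum_{i\le t}h_i-\eta\sum_{i\le t}(g_i-h_i).$$

The first sum has second moment at most $tH$ by Cauchy–Schwarz. The second has second moment at most $t\sigma^2$, because its terms are martingale differences. Hence $\|y+z\|^2\le\frac32\|y\|^2+3\|z\|^2$ gives

$$\mathbb E\|x_t-x\|^2\le t\eta^2\big(\tfrac32H+3\sigma^2\big),\qquad 0\le t\le T. \tag{8}$$

Next, insert $\nabla F_{v_t}(x)$ between $h_t$ and $a$, and use smoothness and (7):

$$\begin{aligned}-2\langle a,h_t\rangle&=-\|a\|^2-\|h_t\|^2+\|h_t-a\|^2\\&\le-\|a\|^2-\|h_t\|^2+2L^2\|x_{t-1}-x\|^2+2\phi_n(v_t).\end{aligned}$$

Unbiasedness gives $\mathbb E\langle a,x_T-x\rangle=-\eta\sum_t\mathbb E\langle a,h_t\rangle$. Sum over $t$, and apply (8) both to the drift terms and to the quadratic part of $Q$. With $c=LT\eta$, this gives

$$\frac2\eta\,\mathbb E\,Q(x_T-x)\le-T\,\mathbb E\|a\|^2-H+(c^2+c)\big(\tfrac32H+3\sigma^2\big)+2\sum_{t=1}^T\mathbb E\phi_n(v_t).$$

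For $c\le1/\sqrt5$ we have $\frac32(c^2+c)\le1$ and $3(c^2+c)\le5c$. The terms in $H$ can therefore be dropped, leaving

$$\frac2{T\eta}\,\mathbb E\,Q(x_T-x)\le-\mathbb E\|a\|^2+5L\eta\sigma^2+\frac2T\sum_{t=1}^T\mathbb E\phi_n(v_t). \tag{9}$$

**Bounding the average of $\phi_n$ in (9).** Given $v_{t-1}=v$, the increment $\delta=\alpha_{n,m}(e_m-v)$ in (1) satisfies

$$\mathbb E\,\delta=\alpha_n(\mu_n-v),\qquad\mathbb E\|\delta\|^2\le2\sum_m\pi_{n,m}\alpha_{n,m}^2\le\beta_n'.$$

The last inequality holds because $\alpha_n^2\ge\sum_m\pi_{n,m}^2\alpha_{n,m}^2$. Expand the quadratic $\phi_n$, then use its convexity and the definition of $b_n$:

$$\begin{aligned}\mathbb E\,\phi_n(v+\delta)&=\phi_n(v)+\alpha_n\langle\nabla\phi_n(v),\mu_n-v\rangle+\lambda_nG\,\mathbb E\|\delta\|^2\\&\le(1-\alpha_n)\phi_n(v)+\alpha_n\phi_n(\mu_n)+\lambda_nG\beta_n'\\&\le(1-\alpha_n)\phi_n(v)+\alpha_nb_n.\end{aligned} \tag{10}$$

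After taking full expectations, this rearranges to

$$\mathbb E\phi_n(v_t)\le b_n+\frac{1-\alpha_n}{\alpha_n}\,\mathbb E\big[\phi_n(v_{t-1})-\phi_n(v_t)\big].$$

A round's refreshes are kept independently with probability $\theta_n$. The differences over round $r$ therefore sum to

$$\mathbb E\big[\phi_n(v_0^{(r)})-\phi_n(v_T^{(r)})\big]=\frac1{\theta_n}\,\mathbb E\big[\phi_n(v_0^{(r)})-\phi_n(v_0^{(r+1)})\big].$$

This telescopes over $r$. Since $0\le\phi_n\le2G$ on $\Delta$,

$$\frac1{RT}\sum_{r=1}^R\sum_{t=1}^T\mathbb E\phi_n(v_t^{(r)})\le b_n+\frac{2G(1-\alpha_n)}{\theta_n\alpha_nTR}. \tag{11}$$

**Combining the bounds.** Substitute (9) into (5), average over $r$, and use (11) and $F\ge0$:

$$-\frac{2F(\bar x^{(1)})}{T\eta R}\le-\frac PR\sum_{r=1}^R\mathbb E\|\nabla F(\bar x^{(r)})\|^2+5PL\eta\sigma^2+2\sum_np_nq_n\Big(b_n+\frac{2G(1-\alpha_n)}{\theta_n\alpha_nTR}\Big).$$

Rearranging gives (3). ∎

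## B Proof of Corollary 1

Take $\lambda_n=\gamma_n$. Applying $\frac1{1-z}\le\frac2{1-z^2}$ at $z=1-\alpha_n$ and at $z=(1-\alpha_n)^T$ gives

$$b_n\le B_n,\qquad\frac{1-\alpha_n}{\alpha_nT}=\frac{\gamma_n}{1-(1-\alpha_n)^T}\le\frac{2\gamma_n}{1-(1-\alpha_n)^{2T}}.$$

The right side of (3) is therefore at most

$$\frac1P\Big[\frac{2F(\bar x^{(1)})}{T\eta R}+5L\eta\sigma^2P+2\sum_np_nq_nB_n+\frac1R\sum_n\frac{8p_nq_n}{\theta_n}\cdot\frac{G\gamma_n}{1-(1-\alpha_n)^{2T}}\Big].$$

The first three coefficients are $2,5,2$, compared with $18,30,30$ in (4). The last is $8p_nq_n/\theta_n$, compared with $126q_n$. For running buffers it is at most $8q_n$. For paused buffers it equals $8p_n$, which is always at most $126p_n$, and is at most $126q_n$ when $p_n\le15q_n$. Finally, the minimum over $r$ is at most the average. ∎

## C Proof of Proposition 1

Take $N=T=d=1$, $M=2$, $p_1=1$, and $w=\pi_1=(\frac12,\frac12)$. Each state consists of one sample, with losses

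$$F_1(x)=0,\qquad F_2(x)=2(1+\sin x),$$

so that $F(x)=1+\sin x$. With single-sample gradients, Assumptions 1–4 hold for $L=2$, $G=4$, and $\sigma=d_1=d_2=1$. Start from $\bar x^{(1)}=0$ with buffer $e_1$. For an integer $k\ge8$, set

$$\eta=k^{-1},\qquad q_1=k^{-3},\qquad\alpha_{1,1}=\alpha_{1,2}=\alpha=k^{-4},\qquad R=k^5.$$

Then $LT\eta\le\frac14$, as required.

**Bounding the left side of (4).** Each refresh raises the weight of state 2 by at most $\alpha$. Since idle buffers are paused, the expectation of this weight is at most $\alpha(1+q_1R)\le2k^{-2}$ whenever a gradient is drawn. Each stochastic gradient thus has expected absolute value at most $4k^{-2}$. By the independence of participation,

$$\mathbb E|\bar x^{(r)}|\le q_1R\eta\cdot4k^{-2}=4/k\qquad(r\le R).$$

Because $|F'(x)|^2=\cos^2x\ge1-|x|$, the left side of (4) is at least $1-4/k$.

**Bounding the right side of (4).** Here $\mu_1=w$, $\gamma_1=1-\alpha$, $\beta_1=\alpha$, and $\beta_1'=\frac52\alpha^2$. Using $\frac{1-\alpha}{2-\alpha}\le\frac12$ gives $B_1\le11\alpha$, and the right side of (4) is at most

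$$\frac{18}{q_1\eta R}+96\eta+330\alpha+\frac{252}{R\alpha}=\frac{366}k+\frac{330}{k^4}.$$

For $k=1000$, the left side is at least $0.996$ and the right side is below $0.367$. ∎
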